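\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title[Lower bounds for completable regions]{Completable regions in log-linear models can require exponentially many systems of inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The completable region of a statistical model consists of the partial observations that extend to a distribution in the model. We prove lower bounds on the number of systems of polynomial inequalities, of any size and degree, needed to write this region as a union. For three independent variables with $N\ge35$ states each, we give a set of $3N-3$ observed outcomes for which an exact description needs at least $2^{N/29-3}$ systems. For a smaller set of observed outcomes the same bound holds even up to measure zero, whereas for two variables one system suffices up to measure zero. We also construct log-linear models of each dimension $d\ge6$, with $d$ observed outcomes, that need at least $2^{d-6}$ systems up to measure zero. For $d\ge2$ independent coins, observed at the outcomes with a single head, the number needed up to measure zero is exactly $\lfloor d/2\rfloor$.

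\vspace{\baselineskip}

\noindent\textbf{Keywords:} Log-linear model, independence model, completable region, basic semialgebraic set, lower bound

\noindent\textbf{MSC2020 subject classification:} Primary: 62R01, Secondary: 14P10, 15A83
\end{abstract}

\maketitle

\section{Introduction}
We study how much must be written down to say which partial observations are consistent with a statistical model. If only some outcomes of an experiment can be measured, then a list of conditions on their probabilities lets one reject a model without knowing the remaining probabilities. We show that such a list may have to be exponentially long, already for the hypothesis that three random variables are independent.

To fix terms, let $\M\subseteq\R^n$ be a log-linear model with outcomes $[n]=\{1,\dotsc,n\}$, and let $\pi_E$ be the projection to the coordinates in a set $E\subseteq[n]$ of observed outcomes. The \textit{completable region} $\pi_E(\M)$ is semialgebraic. It is therefore a finite union of \textit{basic} sets, each being the solution set of one finite system of polynomial equations and weak or strict inequalities. We ask how many systems are needed.

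Completable regions were introduced by Kubjas and Rosen \cite{KR17}, who determined them for two independent variables. Kahle, Kubjas, Kummer, and Rosen \cite{KKKR17} studied the algebraic boundary for more variables and gave a full description when the observed outcomes form a diagonal. Cai, Recke, and Yahl \cite{CRY23} treated arbitrary log-linear models under the hypothesis that $|E|=\dim\M$ and the observed columns of the defining matrix are linearly independent. They proved that a positive partial observation has at most two completions, identified the boundary of the region, and turned its equation into a semialgebraic description in several examples. Up to measure zero, each of these descriptions amounts to a single system. It is remarked in \cite[Section 5]{CRY23} that finding a description is difficult in general, but we are not aware of a published lower bound.

A small example shows where the difficulty comes from. Toss $d$ independent biased coins, and observe for each $i$ the probability $u_i$ that coin $i$ is the only one to show heads. The completable region is known in information theory as the capacity region of the collision channel without feedback \cite{MM85}. By \cite[Proposition 1]{XWW17}, a positive vector $u$ belongs to it exactly when
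\begin{align}\label{eq:coins}
P_u(s)=(s+u_1)\dotsb(s+u_d)-s^{d-1}
\end{align}
has a positive root. For two coins this is the system $u_1+u_2\le1$, $(1-u_1-u_2)^2\ge4u_1u_2$. For more coins, $P_u$ may have several double roots at once, and only the positive one marks the boundary of the region. Polynomials in $u$ treat these roots symmetrically, so a description must be ready for any one of them to be the positive root. This forces a distinction of cases.

Our main contribution is to show that the number of cases can be exponential. In Theorem \ref{thm:three} we consider three independent variables with $N\ge35$ states each. We find a set $E$ with $|E|<\dim\M$ whose region needs at least $2^{N/29-3}$ systems, even if errors on a set of measure zero are allowed. The same bound holds for exact descriptions with a larger set $E$ satisfying the hypothesis of \cite{CRY23}. Thus no extension of the procedure in \cite[Section 5]{CRY23} can always return a union of polynomially many systems in the number of outcomes, however the polynomials are encoded.

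The second of these bounds uses partial observations with zero coordinates. We give two further results under the hypothesis of \cite{CRY23} which hold up to measure zero, and so do not use such points. Theorem \ref{thm:dimension} gives models of dimension $d\ge6$, with very many outcomes, that need at least $2^{d-6}$ systems. Theorem \ref{thm:coins} shows that the region of $d\ge2$ coins needs exactly $\lfloor d/2\rfloor$ systems. All of our bounds count the systems in a union. They do not give exponential bounds for the number of distinct polynomials or for nested Boolean formulas.

The number of basic sets in a union was studied by Br\"ocker under the name $t$-invariant \cite{Bro91,ABR96}. Our way of bounding it, by examining the orthants at an infinitesimal corner, is an elementary form of the method of fans from that theory. Its simplest case is the familiar obstruction of an algebraic boundary that continues into the interior of a set, as used for convex bodies in \cite{Sin13}. The new part of our work is the construction of completable regions in which one corner carries many different sign conditions, together with the matching description for coins.

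Section \ref{sec:background} recalls what we need about completable regions, and Section \ref{sec:counting} develops the counting argument. Three independent variables are treated in Section \ref{sec:three}. The two results for positive partial observations are proved in Section \ref{sec:finite}.

\section{Completable Regions}\label{sec:background}
We use the notation of \cite{CRY23}. Let $A$ be a non-negative integer matrix with $n$ columns, all having the same positive sum. The positive part of its toric variety is
\begin{align*}
X_A^{>0}=\{p\in\R^n_{>0}:\log p\in\im A^T\}.
\end{align*}
The log-linear model $\M_A$ is the closure of $\M_A^{>0}=\{p\in X_A^{>0}:\sum_ip_i=1\}$, and it has dimension $\rank A-1$; see \cite[Section 2]{CRY23}. We write $A_E$ for the submatrix with columns in $E$ and $R_E=\pi_E(\M_A)$ for the completable region.

\begin{definition}
A non-empty set $E\subseteq[n]$ is \textit{admissible} if $|E|=\rank A_E\le\rank A-1$. It is \textit{maximal} if in addition $|E|=\rank A-1$. For admissible $E$, the \textit{least mass} of $u\in\R^E_{>0}$ is
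\begin{align*}
m(u)=\inf\Big\{\sum_ip_i: p\in X_A^{>0},\ \pi_E(p)=u\Big\}.
\end{align*}
\end{definition}

The maximal admissible sets are those studied in \cite[Sections 4 and 5]{CRY23}. The next statement is the minimization argument of \cite[Theorem 2.2]{KR17}, written for a general matrix $A$.

\begin{proposition}\label{prop:mass}
Let $E$ be admissible. The function $m$ is continuous and homogeneous of degree one on $\R^E_{>0}$. If $m(u)<1$, then $u\in R_E$, and if $m(u)>1$, then $u\notin R_E$. In particular, $R_E$ and $\{m<1\}$ differ by a set of measure zero.
\end{proposition}
\begin{proof}
The linear map $\pi_E:\im A^T\to\R^E$ is surjective. As a function of $\log u$, the least mass is the infimum of a positive convex function over the fibers of this map. It is therefore finite and convex, hence continuous. It is homogeneous because $(1,\dotsc,1)\in\im A^T$.

If $m(u)<1$, choose $p\in X_A^{>0}$ over $u$ with $\sum_ip_i<1$. Since $\rank A_E<\rank A$, there is a vector $\nu\in\im A^T\cap\ker\pi_E$ with a positive coordinate. For some $\alpha>0$ the coordinates $p_ie^{\alpha\nu_i}$ sum to one, which gives a completion of $u$. Conversely, $m\le1$ on the dense subset $\pi_E(\M_A^{>0})$ of $R_E$, so $m\le1$ at every positive point of $R_E$. Finally, $\{m=1\}$ has measure zero by homogeneity.
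\end{proof}

\begin{definition}
The \textit{length} $\ell(S)$ of a semialgebraic set $S\subseteq\R^d$ is the least number of basic sets with union $S$. The \textit{generic length} $t(S)$ is the least number of basic sets whose union differs from $S$ by a set of measure zero. Thus $t(S)\le\ell(S)$.
\end{definition}

\begin{example}\label{ex:two}
Let $E$ be admissible for the independence model of two variables. By \cite[Theorem 2.12]{KR17}, a positive $u$ is completable exactly when $\sum_i\sqrt{b_i}\le1$, for certain positive rational functions $b_i$ of $u$. The polynomial $\prod_{\pm}(s-\sum_i\pm\sqrt{b_i})$ has only real roots, and its coefficients are rational in $u$. As in \cite[Section 4]{KKKR17}, its largest root is at most $1$ exactly when it and all its derivatives are non-negative at $s=1$. Hence $t(R_E)=1$.
\end{example}

\section{Counting Systems of Inequalities}\label{sec:counting}
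It is convenient to extend the generic length to pairs of disjoint sets $S^+,S^-\subseteq\R^d$. Let $t(S^+,S^-)$ be the least $t$ for which there are finite sets $G_1,\dotsc,G_t$ of non-zero polynomials and a non-zero polynomial $h$ such that every $u\in S^+\cup S^-$ with $h(u)\ne0$ satisfies
\begin{align}\label{eq:separate}
u\in S^+\iff\text{there is a $j$ such that $g(u)>0$ for all $g\in G_j$.}
\end{align}
This number does not increase when $S^+$ and $S^-$ shrink. A semialgebraic set of measure zero lies in a hypersurface, so $t(S)=t(S,\R^d\setminus S)$. By Proposition \ref{prop:mass}, for admissible $E$ we have
\begin{align}\label{eq:region}
t(R_E)\ge t(\{m<1\},\{m>1\}).
\end{align}

We first show that a description can be pulled back along a degenerating family of rational maps. The maps need not be dominant.

\begin{lemma}\label{lem:pullback}
Let $S^+,S^-\subseteq\R^d$ be disjoint open sets, let $T^+,T^-\subseteq\R^l$, and let $\Phi(v,\eta)$ be a rational map from $\R^l\times\R$ to $\R^d$. Suppose that for each $v\in T^\pm$, the point $\Phi(v,\eta)$ is defined and lies in $S^\pm$ for all sufficiently small $\eta>0$, where the threshold may depend on $v$. Then $t(T^+,T^-)\le t(S^+,S^-)$.
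\end{lemma}
\begin{proof}
Take $G_1,\dotsc,G_t$ and $h$ as in \eqref{eq:separate}, and let $g$ range over $G_1\cup\dotsb\cup G_t\cup\{h\}$. Choose $b\in\R^d$ at which the top-degree form of every $g$ is non-zero. Then $g(\Phi(v,\eta)+\zeta b)$ is a non-zero polynomial in $\zeta$ over $\R(v,\eta)$. Write its lowest non-zero coefficient as a quotient $P/Q$ of polynomials, and let $g^*(v)$ be the lowest non-zero coefficient of $PQ$ as a polynomial in $\eta$.

Let $v\in T^\pm$ be a point at which no $g^*$ vanishes. Choose $\eta>0$ small, and then $\zeta>0$ small. The point $\Phi(v,\eta)+\zeta b$ lies in the open set $S^\pm$, and each $g$ has the sign of $g^*(v)$ there. Thus \eqref{eq:separate} holds for $T^+,T^-$ with the systems $\{g^*:g\in G_j\}$ and the polynomial $\prod_g g^*$.
\end{proof}

The \textit{initial exponent} of a non-zero power series in $y=(y_1,\dotsc,y_k)$ is the lexicographically smallest exponent occurring in it. For $I\subseteq[k]$, write $y_I=\prod_{i\in I}y_i$. The next lemma concerns one description which is used at several corners with the same initial exponents.

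\begin{lemma}\label{lem:count}
Let $k\ge1$, let $\mathcal I$ be a family of non-empty subsets of $[k]$, and let $G_1,\dotsc,G_t$ be finite sets. For each $I\in\mathcal I$ and $g\in\bigcup_jG_j$, let $g_I(y)$ be a non-zero convergent real power series whose initial exponent $\alpha(g)$ does not depend on $I$. Suppose that for each $I\in\mathcal I$ and all $y$ near $0$ outside the zero set of a non-zero convergent power series,
\begin{align*}
y_I>0\iff\text{there is a $j$ such that $g_I(y)>0$ for all $g\in G_j$.}
\end{align*}
\begin{enumerate}
\item[1.] If $\mathcal I$ consists of all non-empty subsets of $[k]$, then $t\ge2^{k-1}$.
\item[2.] If $\mathcal I$ consists of all singletons, then $t\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\epsilon$ in the group $\{\pm1\}^k$, choose $y_k,y_{k-1},\dotsc,y_1$ in this order, with the signs prescribed by $\epsilon$ and each sufficiently small in terms of the earlier choices. At the resulting point, each of our finitely many series is non-zero and has the sign of its initial term. Define subgroups
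\begin{align*}
H_I=\{\epsilon:\epsilon_I=1\},\qquad V_j=\{\epsilon:\epsilon^{\alpha(g)}=1\text{ for all }g\in G_j\}.
\end{align*}
For fixed $I$, the sign vectors at which the $j$-th system holds form either the empty set or a coset of $V_j$. The union of these sets is $H_I$, and a coset of $V_j$ can lie in $H_I$ only if $V_j\subseteq H_I$. If $V_j$ has index $2^{c_j}$, it follows that $\frac12\le\sum_{j:V_j\subseteq H_I}2^{-c_j}$. Summing over $I$ gives
\begin{align*}
\frac{|\mathcal I|}{2}\le\sum_{j=1}^tn_j2^{-c_j},\qquad n_j=|\{I\in\mathcal I:V_j\subseteq H_I\}|.
\end{align*}
The characters that are trivial on $V_j$ form a vector space of dimension $c_j$ over $\mathbb F_2$. In the first case $n_j\le2^{c_j}$, so the integer $t$ is at least $(2^k-1)/2$. In the second case the characters $\epsilon_I$ are independent, so $n_j\le c_j\le2^{c_j-1}$ and $t\ge k$.
\end{proof}

The following consequence is a real version of the fact that the inner product modulo two has no short disjunctive normal form.

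\begin{corollary}\label{cor:count}
Let $T^+,T^-\subseteq\R^l\times\R^k$ be disjoint, with $k\ge1$. Suppose that for each non-empty $I\subseteq[k]$ there is a $w_I\in\R^l$ such that every $(w,y)$ near $(w_I,0)$ lies in $T^+$ if $y_I>0$ and in $T^-$ if $y_I<0$. Then $t(T^+,T^-)\ge2^{k-1}$.
\end{corollary}
\begin{proof}
Regard the polynomials in \eqref{eq:separate}, including $h$, as polynomials in $y$ over $\R[w]$. Move each $w_I$ slightly so that none of their initial coefficients vanishes there. Then the first part of Lemma \ref{lem:count} applies with $g_I(y)=g(w_I,y)$.
\end{proof}

\section{Three Independent Variables}\label{sec:three}
In this section $\M_A$ is the independence model of three variables with $N$ states each. Its outcomes are the triples in $[N]^3$, the column of a triple is the concatenation of three standard basis vectors, and $\rank A=3N-2$. The set $X_A^{>0}$ consists of the tensors $a\otimes b\otimes b'$ with $a,b,b'\in\R^N_{>0}$.

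We show that the least mass can imitate the infimum of a Laurent polynomial with positive coefficients. We then build such a polynomial with $O(k)$ terms to which Corollary \ref{cor:count} applies.

\subsection{Encoding a Laurent Polynomial}
Call a finite set $\Lambda\subseteq\mathbb Z^r$ containing $0$ \textit{rigid} if every function $\phi:\Lambda\to\R$ satisfying $\phi(\beta+\gamma)=\phi(\beta)+\phi(\gamma)$ whenever $\beta,\gamma,\beta+\gamma\in\Lambda$ is the restriction of a linear form. For a non-empty subset $\Lambda_0\subseteq\Lambda$ and $c\in\R_{>0}^{\Lambda_0}$, let
\begin{align*}
\mu(c)=\inf_{x\in\R^r_{>0}}\sum_{\alpha\in\Lambda_0}c_\alpha x^\alpha.
\end{align*}
The function $\mu$ is concave, hence continuous, so the sets $\{\mu<1\}$ and $\{\mu>1\}$ are open.

\begin{proposition}\label{prop:encode}
Let $\Lambda$ be rigid, let $N\ge|\Lambda|+2$, and put $\tau=t(\{\mu<1\},\{\mu>1\})$. There are admissible sets $E\subsetneq E'\subseteq[N]^3$, with $E'$ maximal, such that $t(R_E)\ge\tau$ and $\ell(R_{E'})\ge\tau$.
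\end{proposition}
\begin{proof}
Label $|\Lambda|$ of the states in $[N-2]$ by the elements of $\Lambda$. Consider the addition table
\begin{align*}
\widetilde E=\{(\alpha,\beta,\gamma)\in\Lambda^3:\alpha=\beta+\gamma\},
\end{align*}
and let $E\subseteq\widetilde E$ index a basis of the column space of $A_{\widetilde E}$. Since $|E|\le3(N-2)-2$, the set $E$ is admissible and not maximal.

Extend $c$ by zero to $\Lambda$. For $\eta>0$, put $\bar a_\alpha=c_\alpha+\eta$, $\bar b_0=1$, and $\bar b_\beta=\eta$ for $\beta\ne0$. Let $\Phi(c,\eta)\in\R^E_{>0}$ have coordinates $\bar a_\alpha\bar b_\beta\bar b_\gamma$. Given a positive tensor $a\otimes b\otimes b'$, scale its factors so that $b_0=b'_0=1$, and define functions on $\Lambda$ by $\phi=\log(a/\bar a)$, $\psi=\log(b/\bar b)$, and $\psi'=\log(b'/\bar b)$. The tensor projects to $\Phi(c,\eta)$ exactly when
\begin{align*}
\phi(\alpha)+\psi(\beta)+\psi'(\gamma)=0
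\end{align*}
on $E$, or equivalently on $\widetilde E$. The triples $(\alpha,\alpha,0)$ and $(\alpha,0,\alpha)$ give $\psi=\psi'=-\phi$. By rigidity, the remaining equations say that $\phi$ is linear. The tensors over $\Phi(c,\eta)$ are therefore given by $a_\alpha=\bar a_\alpha x^\alpha$ and $b_\beta=b'_\beta=\bar b_\beta x^{-\beta}$ for $x\in\R^r_{>0}$, with arbitrary positive entries at the unlabelled states. Hence
\begin{align*}
m(\Phi(c,\eta))=\inf_{x\in\R^r_{>0}}\Big(\sum_{\alpha\in\Lambda}(c_\alpha+\eta)x^\alpha\Big)\Big(1+\eta\sum_{\beta\in\Lambda\setminus\{0\}}x^{-\beta}\Big)^2.
\end{align*}
For each $x$ the expression decreases to $\sum c_\alpha x^\alpha$ as $\eta$ decreases to $0$, so the infimum tends to $\mu(c)$. Lemma \ref{lem:pullback} and \eqref{eq:region} give $\tau\le t(\{m<1\},\{m>1\})\le t(R_E)$.

Identifying triples with their columns, we have
\begin{align*}
(i,j,l)=(i,N,N)+(N,j,N)+(N,N,l)-2(N,N,N).
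\end{align*}
So $E$ extends to a maximal admissible set $E'$ by adding only triples that contain the state $N$. Let $S=\{u\in\R^E:(u,0)\in R_{E'}\}$. Substituting zeros in a description of $R_{E'}$ shows that $\ell(S)\le\ell(R_{E'})$. Since $S\subseteq R_E$, it is disjoint from $\{m>1\}$. The set $E$ is also admissible for the model on $[N-1]^3$, and the least mass there is the same, since unused states contribute nothing to the infimum. If $m(u)<1$, then $u$ thus has a completion supported on $[N-1]^3$, and $u\in S$. We conclude that $\tau\le t(S)\le\ell(R_{E'})$.
\end{proof}

\subsection{Selecting and Multiplying}
We need two operations. The first selects one of two inputs according to whether a parameter is near $0$ or near $1$. It uses two critical points which take turns at being positive.

\begin{lemma}\label{lem:switch}
There is a Laurent polynomial $W(z;w,\lambda_0,\lambda_1)=\sum_{i=-1}^3W_iz^i$, with coefficients $W_i$ rational in $w,\lambda_0,\lambda_1$, such that for $b\in\{0,1\}$ and all $(w,\lambda_0,\lambda_1)$ in an open neighborhood of $(b,1,1)$, every $W_i$ is positive and $\min_{z>0}W=\lambda_b$.
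\end{lemma}
\begin{proof}
Let $r_0=1-5w$, $r_1=5w-4$, and $s=(z-r_0)/(r_1-r_0)$. Define
\begin{align*}
W=\lambda_0+(\lambda_1-\lambda_0)(3s^2-2s^3)+\frac{(z-r_0)^2(z-r_1)^2}{25z}.
\end{align*}
Then $z=r_b$ is a critical point of $W$ with value $\lambda_b$. At $(b,1,1)$ we have $r_b=1$, $r_{1-b}=-4$, and $25W=z^3+6z^2+z+1+16z^{-1}$. For nearby parameters, $r_b$ and all five coefficients remain positive. Then $W$ is convex in $\log z$, so $r_b$ is its minimizer on $z>0$.
\end{proof}

The second operation multiplies $k$ numbers of either sign using only $O(k)$ positive terms. It is modelled on the fact that correlations multiply along a Gaussian Markov chain. Write $C(x)=x+x^{-1}$. For $\rho\in(-\frac13,\frac13)^k$, put $\kappa_j=(1+\rho_j)/(1-\rho_j)$ and
\begin{align}\label{eq:chain}
\begin{split}
F_{\rho,\eta}(x_0,\dotsc,x_k)={}&2C(x_0)+2C(x_k)+\eta(x_0+x_k)\\
&+\sum_{j=1}^k\Big(\kappa_jC(x_j/x_{j-1})+\kappa_j^{-1}C(x_jx_{j-1})+(5-2\kappa_j-2\kappa_j^{-1})\Big).
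\end{split}
\end{align}
Since $\frac12<\kappa_j<2$, all coefficients are positive for $\eta\ge0$.

\begin{lemma}\label{lem:chain}
Let $T(\eta)=8+5k+2\eta-\eta^2/8$. For fixed $\rho\in(-\frac13,\frac13)^k$, as $\eta$ decreases to $0$,
\begin{align*}
\min_{x\in\R^{k+1}_{>0}}F_{\rho,\eta}(x)=T(\eta)-\frac{\eta^2}{8}\rho_1\dotsb\rho_k+O(\eta^3).
\end{align*}
\end{lemma}
\begin{proof}
Put $x_j=e^{\xi_j}$, and define linear coordinates $\zeta_0,\dotsc,\zeta_k$ by $\xi_0=\zeta_0$ and $\xi_j=\rho_j\xi_{j-1}+(1-\rho_j^2)^{1/2}\zeta_j$. Expanding both sides verifies that
\begin{align*}
\kappa_j(\xi_j-\xi_{j-1})^2+\kappa_j^{-1}(\xi_j+\xi_{j-1})^2=4\zeta_j^2+2\xi_{j-1}^2-2\xi_j^2.
\end{align*}
Summing over $j$ and using $C(e^\xi)=2+\xi^2+O(\xi^4)$, we obtain
\begin{align*}
F_{\rho,\eta}=8+5k+2\eta+4|\zeta|^2+\eta(\xi_0+\xi_k)+O(|\zeta|^4+\eta|\zeta|^2).
\end{align*}
By induction, each $\xi_j$ is a linear form in $\zeta$ of norm one in which $\zeta_0$ has coefficient $\rho_1\dotsb\rho_j$. Thus $\xi_0+\xi_k=L^T\zeta$ with $|L|^2=2+2\rho_1\dotsb\rho_k$. By the implicit function theorem there is a critical point $\zeta=-\eta L/8+O(\eta^2)$, and it is a global minimizer since $F_{\rho,\eta}$ is convex in $\zeta$. The value there is $8+5k+2\eta-\eta^2|L|^2/16+O(\eta^3)$.
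\end{proof}

\subsection{The Exponential Bound}
We now use $k$ independent selections to decide which factors enter the product.

\begin{theorem}\label{thm:three}
Let $\M_A$ be the independence model of three variables with $N\ge35$ states each.
\begin{enumerate}
\item[1.] There is an admissible set $E$, with $|E|<\dim\M_A$, such that $t(R_E)\ge2^{N/29-3}$.
\item[2.] There is a set $E'$ with $|E'|=\rank A_{E'}=\rank A-1$ such that $\ell(R_{E'})\ge2^{N/29-3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\lfloor(N-6)/29\rfloor\ge1$. The $j$-th summand in \eqref{eq:chain} consists of five terms $c(\rho_j)x^\alpha$, one of them constant in $x$, where each $c$ is a rational function with $c(0)=1$. Fix $0<\delta<\frac13$ so small that for each of these functions the points $(0,c(\delta),1)$ and $(1,c(\delta),1)$ lie in the neighborhoods of Lemma \ref{lem:switch}. For parameters $w,y\in\R^k$, replace each of the $5k$ terms $c(\rho_j)x^\alpha$ by
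\begin{align*}
W\big(z;w_j,c(\delta),c(y_j)\big)\,x^\alpha,
\end{align*}
using a new variable $z$ each time. Call the result $\widetilde F$. Let $\Lambda_0$ be its set of exponents, and let $\Phi(w,y,\eta)$ be the coefficient vector of $\widetilde F/T(\eta)$. This is a rational map.

For non-empty $I\subseteq[k]$, let $w_I\in\{0,1\}^k$ be the indicator vector of $I$. If $(w,y)$ is near $(w_I,0)$ and $\eta>0$ is small, then $\Phi(w,y,\eta)$ is positive. By Lemma \ref{lem:switch}, minimizing $\widetilde F$ over the new variables returns $F_{\rho,\eta}$, where $\rho_j=y_j$ for $j\in I$ and $\rho_j=\delta$ for $j\notin I$. Lemma \ref{lem:chain} gives
\begin{align*}
\mu(\Phi(w,y,\eta))=1-\frac{\delta^{k-|I|}}{8T(\eta)}\,y_I\,\eta^2+O(\eta^3).
\end{align*}
If $y_I\ne0$, then $1-\mu(\Phi(w,y,\eta))$ has the sign of $y_I$ for all small $\eta>0$. By Lemma \ref{lem:pullback} and Corollary \ref{cor:count}, we have $t(\{\mu<1\},\{\mu>1\})\ge2^{k-1}$.

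It remains to place $\Lambda_0$ in a small rigid set. Identifying exponents with monomials, let $\Lambda$ consist of the $k+4$ monomials $1,x_0,\dotsc,x_k,x_0^{-1},x_k^{-1}$, together with $z$ and $x^\alpha z^i$ for $-1\le i\le3$ for each replaced term. Each of the $4k$ non-constant terms contributes six further monomials and each of the $k$ constant terms contributes four. So $|\Lambda|=29k+4\le N-2$. Let $\phi$ be additive on $\Lambda$. After subtracting a linear form, we may assume that it vanishes on every variable. The relations
\begin{gather*}
1=1\cdot1,\qquad x_jx_{j-1}=x_j\cdot x_{j-1},\qquad x_j=x_{j-1}\cdot(x_j/x_{j-1}),\\
1=x^\alpha\cdot x^{-\alpha},\qquad x^\alpha z^{i+1}=x^\alpha z^i\cdot z
\end{gather*}
then force $\phi=0$. Thus $\Lambda$ is rigid. Both parts follow from Proposition \ref{prop:encode}, since $k-1\ge N/29-3$.
\end{proof}

By Example \ref{ex:two}, three is the least number of variables for which the first part can hold. We make no claim that the constant $29$ is optimal.

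\section{Positive Observations with Finitely Many Completions}\label{sec:finite}
For the rest of the paper $E$ is maximal, so that a positive partial observation has at most two completions by \cite[Theorems 4.13 and 4.16]{CRY23}. We bound the generic length, which ignores observations with zero coordinates.

\subsection{A Bound in Terms of the Dimension}
The least mass is now an infimum over a single variable, so the independent selections of Section \ref{sec:three} are unavailable. Instead we make one selection among exponentially many double roots.

\begin{theorem}\label{thm:dimension}
For every $d\ge6$ there are a matrix $A$ with distinct columns and a set $E$ with $|E|=\rank A_E=\rank A-1=d$ such that $t(R_E)\ge2^{d-6}$.
\end{theorem}
\begin{proof}
Let $k=d-5$, $M=2^k-1$, and $\beta=1/(k+3)$. Fix a rational $r>0$ so small that
\begin{align*}
Q_0(x)=x+(x-r)^2(x+1)^{2M-2}
\end{align*}
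has positive coefficients in all degrees $0,\dotsc,2M$. This is possible because the constant term is $r^2$ and the other coefficients are positive at $r=0$. Choose distinct rational numbers $w_I\in(0,\beta)$ for the non-empty sets $I\subseteq[k]$. Choose $r_I\in\mathbb Q[w]$ with $r_I(w_I)=r$ and $r_I(w_J)=-1$ for $J\ne I$, and define
\begin{align*}
P(w,y,x)=\prod_I\big((x-r_I(w))^2-y_I\big).
\end{align*}
For $(w,y)$ near $(w_I,0)$ we have $r_I(w)>0$, and every factor indexed by $J\ne I$ is at least $\frac12$ on $x>0$. Consequently, near this point,
\begin{align}\label{eq:sign}
\inf_{x>0}P/x<0\ \text{ if }y_I>0,\qquad\inf_{x>0}P/x>0\ \text{ if }y_I<0.
\end{align}

We next express a multiple of $x+P$ as a sum of distinct monomials in new coordinates. Let $q(w)=\prod_I(w-w_I)$. Since $x+P(w_I,0,x)=Q_0$ for every $I$, we may write
\begin{align*}
x+P=Q_0+q(w)B_0+y_1B_1+\dotsb+y_kB_k,
\end{align*}
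where each $B_j\in\mathbb Q[w,y,x]$ has degree at most $2M$ in $x$. For $\varepsilon>0$, consider
\begin{align*}
Q_0(x)+\varepsilon\sum_{j=0}^k(v_j-\beta)\,B_j\big(v_{k+1},\varepsilon(v_1-\beta),\dotsc,\varepsilon(v_k-\beta),x\big).
\end{align*}
Let $D\ge2$ bound its degree in $v$ for all $\varepsilon$, and multiply its part of degree $i$ in $v$ by $(v_0+\dotsb+v_{k+2})^{D-i}$. As $\varepsilon\to0$, the result tends to $Q_0(x)(v_0+\dotsb+v_{k+2})^D$. In this limit every monomial of degree $D$ in $v_0,\dotsc,v_{k+2}$ and degree at most $2M$ in $x$ has a positive coefficient. Fix a rational $\varepsilon>0$ for which this remains true, and multiply by a positive integer $K$ that clears denominators. Finally, replace each coefficient $c$ by $1+v_{k+3}+\dotsb+v_{k+3}^{c-1}$.

We obtain a sum $Q(v,x)$ of distinct monomials. It equals $K(x+P)$ under the substitution $v=v(w,y)$ given by
\begin{gather*}
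v_0=\beta+q(w)/\varepsilon,\qquad v_j=\beta+y_j/\varepsilon\quad(1\le j\le k),\\
v_{k+1}=w,\qquad v_{k+2}=1-v_0-\dotsb-v_{k+1},\qquad v_{k+3}=1.
\end{gather*}
All coordinates of $v(w,y)$ are positive near each $(w_I,0)$.

Since $D\ge2$, the Laurent polynomial
\begin{align*}
F(v,x)=1+v_0+\dotsb+v_{k+3}+x^{-1}Q(v,x)
\end{align*}
is again a sum of distinct monomials, and its exponent vectors affinely span $\R^{d}$. Translate these vectors to be non-negative, append a coordinate that makes their sums equal, and take them as the columns of $A$. Then $\rank A=d+1$, and $X_A^{>0}$ consists of the positive multiples of the vectors of monomials of $F$ at positive $(v,x)$. Let $E$ index the $d$ monomials $1,v_0,\dotsc,v_{k+3}$, whose columns are independent. For positive $\lambda$ and $v$ we have $m(\lambda,\lambda v)=\lambda\inf_{x>0}F(v,x)$. Thus the polynomial map $\Phi(w,y)=(1,v(w,y))/(3+K)$ satisfies
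\begin{align*}
m(\Phi(w,y))=1+\frac{K}{3+K}\inf_{x>0}P/x
\end{align*}
near each $(w_I,0)$. By \eqref{eq:sign}, Corollary \ref{cor:count}, Lemma \ref{lem:pullback}, and \eqref{eq:region}, we conclude that $t(R_E)\ge2^{k-1}$.
\end{proof}

\subsection{An Exact Count for Independent Coins}
We return to the example from the introduction. Let $\M_A$ be the independence model of $d\ge2$ binary variables, and let $E$ consist of the $d$ outcomes with a single head. Here $\rank A=d+1$, and $E$ is maximal. If a point of $X_A^{>0}$ over $u$ gives mass $1/x$ to the outcome with no heads, then its total mass is
\begin{align*}
f(x)=x^{-1}\prod_{i=1}^d(1+u_ix)=x^{-1}+e_1+e_2x+\dotsb+e_dx^{d-1},
\end{align*}
where $e_j$ is the $j$-th elementary symmetric polynomial in $u$. Hence $m(u)=\min_{x>0}f(x)$. In terms of \eqref{eq:coins}, we have $m(u)<1$ if $P_u$ takes a negative value on $s>0$, and $m(u)>1$ if $P_u$ is positive on $s>0$.

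\begin{proposition}\label{prop:coins-lower}
The region of $d\ge2$ coins satisfies $t(R_E)\ge\lfloor d/2\rfloor$.
\end{proposition}
\begin{proof}
Let $k=\lfloor d/2\rfloor$. Every monic complex polynomial of degree $d$ has the form
\begin{align*}
P_{r,y}(s)=\prod_{j=1}^k\big((s-r_j)^2-y_j\big)\prod_{j=k+1}^{d-k}(s-r_j)
\end{align*}
with $r\in\mathbb C^{d-k}$ and $y\in\mathbb C^k$. We claim that there is a real $r$, with $r_1>0$ and all other coordinates negative, such that $P_{r,0}+s^{d-1}$ has $d$ distinct negative roots.

For $d=2$, take $r_1=\frac18$. Suppose that $P=P_{r,0}$ works for an even $d$, and let $\varepsilon>0$ be small. Each of
\begin{align*}
(s+\varepsilon)P+s^d\qquad\text{and}\qquad(s+\varepsilon)^2P+s^{d+1}
\end{align*}
has $d$ simple negative roots near those of $P+s^{d-1}$. The remaining root of the first polynomial is near $0$, and it is negative because the constant term is positive. The second polynomial is positive at $0$, negative at $-\varepsilon$, and positive at a fixed point between $0$ and the largest root of $P+s^{d-1}$. It therefore has two more negative roots. This proves the claim for $d+1$ and $d+2$.

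For $j\in[k]$, let $r^{(j)}$ be obtained from this $r$ by exchanging $r_1$ and $r_j$. These points lie in the set $\Omega\subseteq\mathbb C^{d-k}$ where $P_{r,0}+s^{d-1}$ has distinct roots. This set is Zariski open, hence connected. The negatives of the roots of $P_{r,y}+s^{d-1}$, in a chosen order, form a holomorphic germ $u^{(1)}(r,y)$ at $(r^{(1)},0)$. Continue it along paths in $\Omega\times\{0\}$ to germs $u^{(j)}$ at $(r^{(j)},0)$. At nearby real points, $u=u^{(j)}(r,y)$ is real and positive, and $P_u=P_{r,y}$. Only the $j$-th factor of $P_{r,y}$ can fail to be positive on $s>0$. Thus $m(u)<1$ if $y_j>0$, and $m(u)>1$ if $y_j<0$.

If $g$ is a non-zero polynomial, then $g\circ u^{(1)}$ is not identically zero. Otherwise the product of all permuted copies of $g$, which is a non-zero polynomial in the coefficients of $P_u$, would vanish at every $P_{r,y}$. Expand $g\circ u^{(j)}$ as a power series in $y$. Its coefficients are functions of $r$ obtained by analytic continuation from those of $g\circ u^{(1)}$, so its initial exponent does not depend on $j$. Apply this to the polynomials in \eqref{eq:separate} for the pair $\{m<1\},\{m>1\}$, and move each $r^{(j)}$ to a nearby real point where no initial coefficient vanishes. The second part of Lemma \ref{lem:count} and \eqref{eq:region} give $t(R_E)\ge k$.
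\end{proof}

For the matching description we must distinguish the positive critical point of $f$ from the others. Since $m(u)>e_1$, we may work in the open simplex $u>0$, $e_1<1$. Up to measure zero and symmetry, we may also assume that $u_1>\dotsb>u_d$. The critical points of $f$ are the $d$ roots of
\begin{align}\label{eq:critical}
e_2x^2+2e_3x^3+\dotsb+(d-1)e_dx^d=1.
\end{align}
There is a positive root $x_0$, and by Rolle's theorem a root $x_i\in(-1/u_{i+1},-1/u_i)$ for each $1\le i<d$. Put $z_i=(f(x_i)-e_1)/(1-e_1)$. Then $z_0>0$, and $m(u)<1$ exactly when $z_0<1$.

\begin{lemma}\label{lem:critical}
With this notation, the following hold for $0\le i<d$.
\begin{enumerate}
\item[1.] We have $e_2x_0^2\le1$, and $e_2x_i^2\ge3$ for $i\ge3$.
\item[2.] We have $z_i\le-z_0/d^2$ for $i=1$ and for every even $i\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound for $x_0$ follows from \eqref{eq:critical}. For $i\ge3$, use $|x_i|>1/u_3$ and $e_2\ge3u_3^2$.

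By Newton's inequalities the sequence $1,e_1,\dotsc,e_d$ is log-concave, so $e_j\le e_2^{j/2}$ for $j\ge2$. Hence $f(x_0)-e_1\le f(e_2^{-1/2})-e_1\le d\sqrt{e_2}$. On the other hand, writing $a=-x_1\in(1/u_1,1/u_2)$, we have
\begin{align*}
0<f(x_1)\le(u_1-1/a)(1-u_2a)\le u_1+u_2-2\sqrt{u_1u_2}\le e_1-\sqrt{e_2}/d.
\end{align*}
Together these give $z_1\le-z_0/d^2$. For even $i\ge2$ we have $f(x_i)<0$, so $z_i<z_1$.
\end{proof}

We now use one system for each possible position of $|1-z_0|$ among the numbers $|1-z_i|$. Elementary symmetric polynomials were used in a related way to shorten systems of inequalities in \cite[Section 3]{AB12}.

\begin{theorem}\label{thm:coins}
Let $\M_A$ be the independence model of $d\ge2$ binary variables, and let $E$ consist of the outcomes with a single head. Then $t(R_E)=\lfloor d/2\rfloor$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:coins-lower}, only the upper bound remains. Put $h_i=1-z_i$. Each $f(x_i)$ is homogeneous of degree one in $u$, so outside a set of measure zero all $h_i$ are non-zero. Let $\varepsilon=2^{-d}/(6d)$, choose an integer $L$ with $(1+2/d^2)^{-L}\le\varepsilon$, and define the weights
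\begin{align*}
\omega_i=\frac{1}{1+(e_2x_i^2)^L+(2z_i-1)^{2L}}.
\end{align*}
By Lemma \ref{lem:critical}, we have $0<\omega_i\le\varepsilon$ for $i\ge3$.

Let $\sigma_j$ be the $j$-th elementary symmetric polynomial in $h_0^2,\dotsc,h_{d-1}^2$, and let $\sigma_j^{(i)}$ be the same with $h_i^2$ omitted. For $0\le j<d$, set
\begin{align*}
\tau_{ij}=\frac{h_i\sigma_j^{(i)}}{\sqrt{\sigma_j\sigma_{j+1}}}.
\end{align*}
Since $\sigma_j^{(i)}\le\sigma_j$ and $h_i^2\sigma_j^{(i)}\le\sigma_{j+1}$, we have $|\tau_{ij}|\le1$. We claim that
\begin{align}\label{eq:test}
h_0>0\iff\sum_{i=0}^{d-1}\omega_i\tau_{ij}>d\varepsilon\quad\text{for some $j$ with }\lceil d/2\rceil\le j\le d-1.
\end{align}

If $h_0<0$, then $z_0>1$. Lemma \ref{lem:critical} gives $|2z_i-1|\ge1+2/d^2$ for $i=1$ and, when $d\ge3$, for $i=2$. So $\omega_i\le\varepsilon$ for every $i\ge1$. The term with $i=0$ is negative, and each sum in \eqref{eq:test} is less than $d\varepsilon$.

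If $h_0>0$, then $0<z_0<1$ and $\omega_0\ge\frac13$. Let $j$ be the number of indices with $|h_i|>h_0$. The $\lceil d/2\rceil$ indices in the second part of Lemma \ref{lem:critical} have $h_i>1>h_0$, so $\lceil d/2\rceil\le j\le d-1$. Let $\Pi$ be the product of the $j$ largest numbers $h_i^2$. Then
\begin{align*}
\sigma_j^{(0)}\ge\Pi,\qquad\sigma_j\le2^d\Pi,\qquad\sigma_{j+1}\le2^d\Pi h_0^2,
\end{align*}
so $\tau_{0j}\ge2^{-d}$ and $\omega_0\tau_{0j}\ge2d\varepsilon$. The terms with $i\in\{1,2\}$ are positive, and those with $i\ge3$ are at least $-\varepsilon$. The sum therefore exceeds $d\varepsilon$, which proves \eqref{eq:test}.

Finally, let $D_j=\sum_i\omega_ih_i\sigma_j^{(i)}$. Both $D_j$ and $\sigma_j$ are symmetric rational functions of the roots of \eqref{eq:critical} with coefficients in $\R(e_1,\dotsc,e_d)$, so they are symmetric rational functions of $u$. By \eqref{eq:test}, up to measure zero $R_E$ is the union over $\lceil d/2\rceil\le j\le d-1$ of the solution sets of
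\begin{align*}
u_1,\dotsc,u_d>0,\qquad e_1<1,\qquad D_j>0,\qquad D_j^2>d^2\varepsilon^2\sigma_j\sigma_{j+1}.
\end{align*}
Multiplying by the squares of the denominators turns these into $\lfloor d/2\rfloor$ systems of polynomial inequalities.
\end{proof}

\end{document}
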